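# The Price of a Lying Model Owner: Tight Query Bounds for Robust Fairness Auditing with Bias Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajarra and Basu (2026) audit group fairness through cross-group queries to a model owner who may falsify each answer with probability $p<1/2$. For linear classifiers in dimension $d$, their upper and lower bounds differ by a factor $d$, and the upper bound requires every query to have near-duplicates. We determine the cost of robust auditing without that assumption, for Gaussian features and an owner who answers each query once. With a polynomial pool and $q\ge p^{-2}$ adaptive queries, the optimal error is $\widetilde\Theta(\min\{p,\ d/(q(1-2p)^2)\})$. The first term is attained by averaging the answers and the second by reconstructing the model. No coupling or query strategy improves on both by more than logarithmic factors. We also show that the owner of an unfair model can impersonate an honest owner of a fair one for nearly $d$ queries. Finally, we identify a restricted setting where robust auditing is cheaper than extraction, and show that its complexity is $d^{1-\Theta(\epsilon^2/p^2)}$.

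## 1 Introduction

If a model owner is honest, statistical parity can be estimated to accuracy $\epsilon$ with $O(1/\epsilon^2)$ queries, however large the model is. An owner can therefore grant a query budget that suffices for an audit but is far too small for copying the model.

Ajarra and Basu (2026) seek audits that protect the model and also tolerate lies. For linear classifiers, their Robust $k$-ALeBi uses $\widetilde O(d/(\epsilon(1-2\beta)^2))$ queries, where $\beta\ge p$. It relies on a *local replicability* assumption, which lets it outvote lies by querying near-duplicates. Their lower bound, at constant confidence, is at most of order $1/(\epsilon(1-2p)^2)$. The missing factor $d$ decides whether a robust audit can be cheaper than extraction.

> ***Q1***: Can an auditor who wants only the disparity withstand lies without paying the cost of reconstruction?

Their adversary may also react to the history of the audit. This raises two more questions.

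> ***Q2***: How much disparity can an adaptive owner hide without the lying being detected?

> ***Q3***: Is there a weaker owner against whom accurate audits take $o(d)$ queries?

### 1.1 Related Work

**Fairness Auditing.** Yan and Zhang (2022) prove a lower bound of $\Omega(\min\{d,1/\epsilon^2\})$ for honest owners and VC dimension $d$. No lower bound for honest owners can exceed order $1/\epsilon^2$. Verma et al. (2026) study owners who replace the model after the audit, and Godinot et al. (2026) propose oblivious audits against deceptive providers. Here the model is fixed and individual answers are false.

**Active Learning with Bounded Noise.** The attack is an adaptive form of Massart noise, and our reconstruction bound is the usual one (Massart and Nédélec, 2006). Hanneke and Yang (2015) remove such noise by querying near-duplicates in an unlimited pool. The closest lower bound is due to Diakonikolas, Kane and Ma (2024): *learning* a Gaussian halfspace from a pool of size $n$ takes $\widetilde\Omega(d/(\epsilon\log n))$ labels. We share their use of rarely accepting halfspaces and of the near-orthogonality of small subsets of the pool. Their bound holds without noise, where estimating the acceptance rate is easy, so it does not apply to auditing.

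**Testing versus Learning.** Noiseless Gaussian halfspaces can be tested with $\widetilde O(\sqrt d)$ labels (Balcan et al., 2012). Kong and Valiant (2018) estimate learnability from $o(d)$ samples, and our sublinear auditor is in the same spirit. Hiding a direction by matching moments comes from statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017), and was applied to biased Massart halfspaces by Diakonikolas et al. (2022). Our bounds are information-theoretic and allow adaptive queries. Lemma B.1 is a vector-valued version of the Fourier growth bound for decision trees (Tal, 2020; Sherstov, Storozhenko and Wu, 2021).

### 1.2 Summary of contributions

- **A tight lower bound.** Once $p$ slightly exceeds $\epsilon$, auditing from a polynomial pool takes $\widetilde\Omega(d/(\epsilon(1-2p)^2))$ queries, which is the cost of reconstruction (Theorem 3.1).
- **The size of pool needed for replication.** A dimension-free query budget requires a pool of size $e^{\Omega(d)}$, and size $e^{O(d)}$ suffices.
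- **Undetectable concealment.** An adaptive liar can reproduce the transcript distribution of an honest owner (Theorem 3.2). For $p\le1/4$ and budgets somewhat below $d$, the optimal error tends to exactly $p/(1-p)$.
- **A sublinear regime.** For balanced classifiers and lies that depend only on the model's scores, the complexity is $d^{1-\Theta(\epsilon^2/p^2)}$ (Theorem 3.3).

## 2 Problem Formulation: Auditing Against a Lying Owner

Throughout, $c,C>0$ are absolute constants that may change between occurrences. We write $Z$ for a standard Gaussian, $\varphi$ for its density and $\bar\Phi$ for its upper tail. We set $\kappa=1-2p$ and assume $n\ge d\ge10$ and $1\le q\le n$.

There are two groups, each with feature distribution $N(0,I_d)$. The model is linear within each group:
$$h(x,j)=\mathbf 1\{\langle w_j,x\rangle\ge\theta_j\},\qquad \|w_j\|=1,\quad \theta_j\in[-\infty,\infty].$$
A *cross-group query* is a tuple $\mathbf x=(x_1,x_2)$. Its clean answer is the *bias probe* $f_h(\mathbf x)=h(x_1,1)-h(x_2,2)$. The signed disparity is $\mu(h)=\bar\Phi(\theta_1)-\bar\Phi(\theta_2)$, which is the mean of $f_h$ under any coupling of the groups.

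> **Interaction Protocol.**
> - The auditor chooses a coupling and sees a pool $\mathbf X_1,\dots,\mathbf X_n$ drawn i.i.d. from it.
> - In round $t\le q$, the auditor adaptively selects a new index $i_t$.
> - A *$p$-owner* returns $Y_t\in\{-1,0,1\}$. Conditionally on $h$, the pool and the past, $Y_t\ne f_h(\mathbf X_{i_t})$ with probability at most $p$.
> - The auditor outputs $\hat\mu$.

**Definition 2.1 (Robust audit).** An auditor is *$\epsilon$-accurate* if $|\hat\mu-\mu(h)|\le\epsilon$ with probability at least $2/3$, for every $h$ and every $p$-owner. Let $\mathcal E(q,n)$ be the infimum of the achievable $\epsilon$.

**Remark 2.1.** This is the fixed-coupling protocol and conditional probabilistic attack of Ajarra and Basu, with one convention made explicit: each tuple is answered once. Equivalently, the owner repeats its answer when asked again. Our lower bounds need this convention. Without it, repeating a query would defeat every attack, and local replicability would serve no purpose.

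The following three baselines use standard arguments, given in Appendix E.

### 2.1 Audit via Model Reconstruction

**Proposition 2.1.** With $n=q=O\big(d\log(2/\epsilon\kappa)/(\epsilon\kappa^2)\big)$, an auditor can find, with probability at least $2/3$, a model $\hat h$ with $\Pr[f_{\hat h}\ne f_h]\le\epsilon/2$. In particular $\mu(\hat h)$ is $\epsilon$-accurate.

Under the product coupling, this extracts the model. Indeed, the values of $\hat h-h$ in the two groups are independent and agree with probability at least $1-\epsilon/2$. Both are therefore $\epsilon$-close to a common constant. That constant is zero unless $h$ is itself $\epsilon$-close to a constant.

### 2.2 Audit via Direct Estimation

**Proposition 2.2.** Rescaling the average answer gives $\mathcal E(q,n)\le p/(1-p)+C/\sqrt q$.

### 2.3 Audit via Local Replication

**Proposition 2.3.** If $n\ge(2/\epsilon\kappa)^{Cd}$, there is an $\epsilon$-accurate auditor with $q=O(\log(2/\epsilon)/(\epsilon\kappa)^2)$.

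**Organization.** Section 3 states the results. Appendix A develops the geometry of the pool, Appendices B–E contain the remaining proofs, and Appendix F states the published results that we use.

## 3 Limits of Robust and Reconstruction-Free Audits

### 3.1 Oblivious Regime: Hardness Results on Sample Complexity

Call an owner *score-based* if its answers are independent given $h$ and the pool, and the law of each answer is a fixed function of the two scores $\langle w_j,x_j\rangle$. Such an owner ignores the history of the audit.

**Theorem 3.1 (Robust auditing costs as much as reconstruction).** Let $\epsilon\in(0,1/2)$ and $\lambda=\log(1/\epsilon)$, and suppose $\epsilon\lambda^2\le cp$. Every $\epsilon$-accurate auditor satisfies
$$\text{(i)}\quad q\ge\frac{c\,d}{\epsilon\,\kappa\,\lambda^4\log n}\qquad\text{if } d\ge C\lambda^2\log n,$$
$$\text{(ii)}\quad q\ge\frac{c\,d}{\epsilon\,\kappa^2\lambda^4\log^2 n}\qquad\text{if } d\ge C\lambda^2\log^2 n.$$
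This holds even against score-based owners, and even for distinguishing $\mu=0$ from $\mu\ge3\epsilon$.

The condition on $p$ is nearly necessary, because for $p\le\epsilon/4$ direct estimation needs only $O(1/\epsilon^2)$ queries. For fixed $\epsilon$ and $p$ as in the theorem, part (i) shows that a dimension-free budget requires $\log n=\Omega(d)$, which matches Proposition 2.3. The theorem extends to more groups by letting the model reject everyone in the additional groups.

**Corollary 3.1 (The two baselines are jointly optimal).** Let $d\ge C\log^4n$, $q\ge p^{-2}$ and $R=\min\{p,\ d/(q\kappa^2)\}$. Then
$$\frac{cR}{\log^6n}\le\mathcal E(q,n)\le CR\log n.$$

The difficulty is that $q$ may greatly exceed $d$, so the queried scores are linearly dependent, and they are chosen adaptively. We expand the likelihood ratio in a way that requires control of only about $d/\log n$ scores at a time. The proofs are given in Appendix B.

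### 3.2 Adaptive Regime: Impersonating an Honest Owner

The hard models in Theorem 3.1 accept few people. An adaptive owner does not need this restriction.

Let $W_1,W_2\sim N(0,I_d/d)$ be independent. For $a\in[0,1]^2$, let $\Pi_a$ be the random model that accepts $x$ in group $j$ when $\langle W_j,x\rangle\ge\bar\Phi^{-1}(a_j)$. Its disparity tends to $a_1-a_2$ in probability as $d\to\infty$. Let $P_a$ be the law of $B_1-B_2$ for independent $B_j\sim\mathrm{Ber}(a_j)$.

**Theorem 3.2 (Undetectable concealment).** Let $\sigma>0$, and suppose $P_b(y)\ge(1-p)P_a(y)+\sigma$ for all $y\in\{-1,0,1\}$. There is a $p$-owner of $\Pi_a$ with the following property. For every auditor with $q\le c\sigma^2d/\log^2n$, the auditor's view is within total variation distance $3/n^2$ of its view with an honest owner of $\Pi_b$.

For example, acceptance rates $(\frac12+\Delta,\frac12)$ can be passed off as $(\frac12,\frac12)$ for any $0\le\Delta<p/(2(1-p))$.

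**Corollary 3.2 (Exact error).** Fix $p\le1/4$. If $q\to\infty$ and $q\log^2n=o(d)$, then $\mathcal E(q,n)\to p/(1-p)$.

In this range, direct estimation is optimal including its constant. The proofs are given in Appendix C.

### 3.3 Balanced Score-based Regime: Sublinear Audits

Call $h$ *balanced* if $|\theta_1|,|\theta_2|\le1$. When both rare acceptance and adaptive lying are excluded, the complexity becomes sublinear.

**Theorem 3.3.** Fix $p\le c$ and $\epsilon\le cp$, and let $d\le n\le d^{O(1)}$. For all large $d$, the least budget that gives accuracy $\epsilon$ against score-based owners of balanced models lies between
$$d^{\,1-C\epsilon^2/p^2}\qquad\text{and}\qquad d^{\,1-c\epsilon^2/p^2}.$$

Such an audit keeps the weights confidential. Given the pool and the auditor's randomness, there are only $3^q=e^{o(d)}$ transcripts. By concentration on the sphere, any guess at a uniformly random $w_j$ is then asymptotically orthogonal to it. The proof of the theorem is given in Appendix D.

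## 4 Conclusion

For Gaussian linear classifiers and polynomial pools, robust auditing offers only logarithmic gains over the better of averaging and reconstruction (**Q1**). An adaptive owner can hide any disparity below $p/(1-p)$ from audits of nearly linear size when $p\le1/4$ (**Q2**). Sublinear audits exist in the balanced score-based regime, but their exponent tends to one as $\epsilon/p\to0$ (**Q3**).

We have not determined the logarithmic factors, or the exact trade-off for pools between polynomial and exponential size. The upper bound of Theorem 3.3 does not cover oblivious owners whose lies depend on more than the scores.

# Appendix

## A Geometry of the Pool

Under any coupling, the pool points $X_1,\dots,X_n$ of one group are i.i.d. $N(0,I_d)$. Let $G_{ij}=\langle X_i,X_j\rangle/d$. Given the pool, the scores $z_i=\langle W,X_i\rangle$ for $W\sim N(0,I_d/d)$ are jointly Gaussian with covariance $G$.

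Put $D=d/(144\log n)$. Call the pool *regular* if, in both groups,
$$\|G_J-I\|_{\rm op}\le\sqrt{|J|/D}\qquad\text{for all }J\subseteq[n]\text{ with }|J|\le D.$$

**Lemma A.1.** The pool is regular with probability at least $1-n^{-2}$.

**Proof.** For $|J|=\ell\le D$, apply Fact F.1 with $t=\sqrt{8\ell\log n}$. Except with probability $2n^{-4\ell}$, the singular values of $X_J/\sqrt d$ lie within $s=4\sqrt{\ell\log n/d}\le1$ of one. In that case $\|G_J-I\|\le3s=\sqrt{\ell/D}$. The total failure probability is at most $4\sum_{\ell\ge1}n^{-3\ell}\le n^{-2}$. ∎

**Lemma A.2 (Products of nearly independent scores).** Let $\theta\ge1$ and $\|g\|_*=\mathbb E[|g(Z)|e^{Z^2/(25\theta^2)}]$. Let $K\ge0$, and let $g$ be bounded with $\mathbb E[g(Z)Z^j]=0$ for $0\le j<K$. If $z\sim N(0,\Sigma)$ in $\mathbb R^\ell$ and $\|\Sigma-I\|\le\delta$, where $0<\delta\le1/(100\theta^2)$, then
$$\Big|\mathbb E\prod_{i\le\ell}g(z_i)\Big|\le\Big(2\|g\|_*\,(100\theta^2\delta)^{K/2}\Big)^\ell .$$

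**Proof.** Write $z=\sqrt{1-\delta}\,\xi+\sqrt\delta\,V$, where $\xi$ is standard Gaussian and $V$ is an independent centered Gaussian with $\mathrm{Cov}(V)\preceq2I$. Integrating out $\xi$ gives $\mathbb E\prod_ig(z_i)=\mathbb E\prod_i\psi(\sqrt\delta,V_i)$, where
$$\psi(\rho,v)=\mathbb E\left[\frac{g(Z)}{\sqrt{1-\rho^2}}\exp\frac{2\rho Zv-\rho^2(Z^2+v^2)}{2(1-\rho^2)}\right].$$

Let $\rho$ be complex with $|\rho|\le\rho_0=1/(10\theta)$. Since $2\rho_0|Zv|\le5\rho_0^2Z^2+v^2/5$, the exponent has modulus at most $4\rho_0^2Z^2+v^2/8$. Thus $\psi(\cdot,v)$ is holomorphic on this disc and bounded there by $1.01\|g\|_*e^{v^2/8}$.

The coefficient of $\rho^j$ in the kernel is a polynomial in $Z$ of degree at most $j$. Hence $\psi(\cdot,v)$ vanishes to order $K$ at zero, and the Schwarz lemma gives
$$|\psi(\sqrt\delta,v)|\le1.01\|g\|_*(\sqrt\delta/\rho_0)^Ke^{v^2/8}.$$
Finally, $\mathbb Ee^{\|V\|^2/8}=\det(I-\mathrm{Cov}(V)/4)^{-1/2}\le2^{\ell/2}$. ∎

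**Lemma A.3 (Unread scores stay unpredictable).** Fix a regular pool, and suppose $\delta=\sqrt{(q+1)/D}\le1/2$. A randomized procedure adaptively reads both scores of at most $q$ tuples and has no other access to $W_1,W_2$. At every time, the two scores of each unread tuple are conditionally independent Gaussians whose variances satisfy $|v-1|\le\delta$. Outside an event $\mathcal B$ of probability at most $4n^{-3}$, all their conditional means satisfy $|m|\le4\delta\sqrt{\log n}$ at all times.

**Proof.** Adaptive linear measurements leave $W_1,W_2$ independent and Gaussian, with the usual conditioning formulas. Fix a group and an index $i$, and let $J\not\ni i$ be the set read so far. The conditional variance of $z_i$ is $1/(G_{J\cup\{i\}}^{-1})_{ii}\in[1-\delta,1+\delta]$.

The conditional mean of $z_i$, stopped just before $i$ is read, is a martingale with conditionally Gaussian increments. Its predictable variance is
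$$G_{iJ}G_J^{-1}G_{Ji}\le\delta^2/(1-\delta)\le2\delta^2,$$
because $G_{Ji}$ is a block of $G_{J\cup\{i\}}-I$. By the exponential maximal inequality, its modulus ever exceeds $4\delta\sqrt{\log n}$ with probability at most $2n^{-4}$. Sum over the $2n$ scores. ∎

In the lower bounds below, we fix a regular pool and the auditor's random seed. We may assume that exactly $q$ queries are made.

## B Proofs for the Oblivious Regime

**Lemma B.1.** Let $\zeta_t$ be martingale differences with $|\zeta_t|\le8$, and let $i_t\in[n]$ be predictable. Let $\gamma$ map $[n]^\ell$ into the centered ball of radius $B$ in a Hilbert space. Then
$$\mathbb E\Big\|\sum_{t_1<\dots<t_\ell\le q}\gamma(i_{t_1},\dots,i_{t_\ell})\,\zeta_{t_1}\cdots\zeta_{t_\ell}\Big\|^2\le B^2(350\log n)^\ell\binom q\ell .$$

**Proof.** For $0\le j\le\ell$ and $J\in[n]^{\ell-j}$, define
$$N^j_t(J)=\sum_{t_1<\dots<t_j\le t}\gamma(i_{t_1},\dots,i_{t_j},J)\,\zeta_{t_1}\cdots\zeta_{t_j}.$$
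For $j\ge1$, this equals $\sum_{s\le t}\zeta_sN^{j-1}_{s-1}(i_s,J)$ and is a martingale in $t$.

Put $r=2\log n$ and $b_j(t)=\max_J\|N^j_t(J)\|_{L^r}^2$. Summing $r$-th moments over the $n$ possible values of $i_s$ gives
$$\|N^{j-1}_{s-1}(i_s,J)\|_{L^r}^2\le n^{2/r}b_{j-1}(s-1)=e\,b_{j-1}(s-1).$$
By Fact F.2, $b_j(t)\le64er\sum_{s\le t}b_{j-1}(s-1)$. Since $b_0\le B^2$, induction gives $b_j(t)\le B^2(128e\log n)^j\binom tj$. ∎

### B.1 Proof of Theorem 3.1

**Step 1: Hide four moments.** Define $\theta$ by $\bar\Phi(\theta)=6\epsilon$. The hypothesis, with $c$ small, gives $1\le\theta\le\sqrt{2\lambda}$.

Let $u$ be a cubic polynomial on $(-1,1)$, and zero elsewhere, such that
$$g=\mathbf 1_{[\theta,\infty)}-u\quad\text{satisfies}\quad\mathbb E[g(Z)Z^j]=0\ \text{ for }j=0,1,2,3.$$
This is a linear system whose matrix is a fixed invertible Gram matrix. Given $Z\ge\theta$, the overshoot $Z-\theta$ is stochastically dominated by the modulus of a standard Gaussian. Therefore $\|u\|_\infty\le C\epsilon\theta^3$ and $A:=2\|g\|_*\le C\epsilon\theta^3$. By hypothesis, $\|u\|_\infty\le p/2$ and $A\le1$. In particular $|g|\le1$.

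**Step 2: Construct two environments.** Put $\eta=\kappa/(1-p/2)\le\min\{1,2\kappa\}$ and $\beta=p(1-\eta/2)\in[p/2,p]$. In both environments the model rejects all of group 2.

- Under $\mathbb P_0$, it also rejects all of group 1, and the answers are i.i.d. $\mathrm{Ber}(\beta)$.
- Under $\mathbb P_1$, it accepts $x$ in group 1 when $\langle W,x\rangle\ge\theta$, where $W\sim N(0,I_d/d)$. The answer to tuple $i$ is $\mathrm{Ber}(\beta+\eta g(z_i))$.

For $z\ge\theta$ we have $\beta+\eta g(z)=1-p$. For $z<\theta$ we have $\beta+\eta g(z)\in[p(1-\eta),p]$. So both owners are score-based $p$-owners.

Under $\mathbb P_0$ the disparity is zero. Under $\mathbb P_1$ it is $\bar\Phi(\theta/\|W\|)$. With probability $0.99$ we have $\|W\|\ge1-C/\sqrt d$. Since $\varphi(t)/\bar\Phi(t)\le2t$ for $t\ge1$, the disparity is then at least $6\epsilon e^{-C\theta^2/\sqrt d}\ge3\epsilon$.

Let $L$ be the likelihood ratio of the transcript. It suffices to show that $\mathbb E_0|L-1|\le1/9$ when $q$ is below the stated bounds. Lemma A.1 then bounds the total variation distance by $1/18+0.01$, whereas an accurate auditor would make it at least $1/3-0.01$.

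**Step 3: Expand the likelihood ratio.** Work under $\mathbb P_0$, with $W$ independent of the transcript. Set
$$\zeta_t=\frac{Y_t-\beta}{\beta(1-\beta)},\qquad x_t=\eta\,\zeta_t\,g(z_{i_t}).$$
Then $L=\mathbb E_W\prod_t(1+x_t)$. Let $S_\ell(t)$ be the $\ell$-th elementary symmetric polynomial in $x_1,\dots,x_t$, and let $M=\lfloor D/(10^4\theta^4)\rfloor\ge1$. Grouping the subsets of size at least $M$ by their $M$-th element gives
$$\prod_{t\le q}(1+x_t)=\sum_{\ell<M}S_\ell(q)+\sum_{s\le q}S_{M-1}(s-1)\,x_s\prod_{t>s}(1+x_t).$$
The last product is nonnegative and has mean one given $W,Y_1,\dots,Y_s$. Hence
$$\mathbb E_0|L-1|\le\sum_{\ell=1}^{M-1}\mathbb E_0|\mathbb E_WS_\ell(q)|+\sum_{s\le q}\mathbb E|S_{M-1}(s-1)\,x_s|.\tag{1}$$

For $|J|=\ell\le M$, apply Lemma A.2 with $\delta=\sqrt{\ell/D}$, first to $g$ with $K=4$ and then to $|g|$ with $K=0$. This gives
$$\Big|\mathbb E_W\prod_{i\in J}g(z_i)\Big|\le\Big(\frac{A\ell}M\Big)^\ell,\qquad\mathbb E_W\prod_{i\in J}g(z_i)^2\le\mathbb E_W\prod_{i\in J}|g(z_i)|\le A^\ell.\tag{2}$$
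Note also that $M/A\ge cd/(\epsilon\lambda^4\log n)$.

**Step 4: Part (i).** The $\zeta_t$ are i.i.d. with $\mathbb E|\zeta_t|=2$. Put $\Lambda_1=2e\eta Aq/M$. By (2), the $\ell$-th term of (1) is at most $\binom q\ell(2\eta A\ell/M)^\ell\le\Lambda_1^\ell$. The last sum in (1) is at most $\binom qM(2\eta A)^M\le\Lambda_1^M$. Thus (1) is at most $1/9$ when $\Lambda_1\le1/10$, which proves (i).

**Step 5: Part (ii).** If $p<1/4$, then $\kappa>1/2$ and (ii) follows from (i). Otherwise $\beta\in[1/8,1/2]$, so $|\zeta_t|\le8$. Put $\Lambda_2=350e\,\eta^2Aq\log n/M$.

Apply Lemma B.1 with $\gamma(J)=\eta^\ell\,\mathbb E_W\prod_{i\in J}g(z_i)$, and with $\gamma(J)=0$ if $J$ has a repeated index. By (2) and $A\ell/M\le1$, the $\ell$-th term of (1) is at most $\Lambda_2^{\ell/2}$.

Apply the lemma again with $\ell=M$ and $\gamma(J)=\eta^M\prod_{i\in J}g(z_i)$, viewed as an element of $L^2(W)$ and again set to zero on repeats. By (2), $\mathbb E\,S_M(q)^2\le\Lambda_2^M$. The variables $S_{M-1}(s-1)x_s$ are martingale differences that sum to $S_M(q)$. By Cauchy–Schwarz, the last sum in (1) is at most $\sqrt q\,\Lambda_2^{M/2}$.

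The hypothesis of (ii) gives $M\ge\log n\ge\log q$. So (1) is at most $\sum_{\ell\ge1}(e\Lambda_2)^{\ell/2}$. This is at most $1/9$ when $e\Lambda_2\le1/100$, which proves (ii). ∎

### B.2 Proof of Corollary 3.1

Proposition 2.2 gives error $Cp$, since $q\ge p^{-2}$. Proposition 2.1 gives error $\epsilon=Cd\log n/(q\kappa^2)$, because whenever this is below one we have $\log(2/\epsilon\kappa)\le2\log n$.

For the lower bound, take $\epsilon=c'R/\log^6n$. Since $R\ge1/n$, we have $\lambda\le(7+\log(1/c'))\log n$. For a small constant $c'$, Theorem 3.1(ii) applies and requires more than $d/(R\kappa^2)\ge q$ queries. ∎

## C Proofs for the Adaptive Regime

### C.1 Proof of Theorem 3.2

We apply the classical indistinguishability argument for Huber's (1964) contamination model to the predictive distributions, one round at a time.

**Step 1: Define the owner.** Let $\beta_t$ be the law of the honest owner's next answer under $\Pi_b$, given the current query and the earlier queries and answers. Define it arbitrarily on impossible histories. Let $\pi_t$ be the corresponding conditional law of the *clean* answer under $\Pi_a$, when the earlier answers were produced by the liar. Bayes' rule determines both recursively, without reference to the auditor's strategy.

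If $\beta_t\ge(1-p)\pi_t$ coordinatewise, the liar answers truthfully with probability $1-p$, and otherwise samples from
$$\frac{\beta_t-(1-p)\pi_t}{p}.$$
Its answer then has conditional law exactly $\beta_t$. If the inequality fails, it answers truthfully. This is a $p$-owner.

**Step 2: The predictive laws barely move.** Either interaction can be simulated by reading only the scores of the queried tuples, so Lemma A.3 applies. Consider the liar, and condition on the history and all earlier scores. Outside $\mathcal B$, the law of the next clean answer is within $C\delta\sqrt{\log n}\le\sigma/4$ of $P_a$ in each coordinate. Averaging over the earlier scores gives
$$\|\pi_t-P_a\|_\infty\le\sigma/4+\Pr[\mathcal B\mid\text{history}].$$
By Doob's inequality, the last term ever exceeds $\sigma/4$ with probability at most $16n^{-3}/\sigma$. This is at most $n^{-2}$, because $1\le q\le c\sigma^2n$. The same argument bounds $\|\beta_t-P_b\|_\infty$ in the honest interaction.

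**Step 3: Couple the interactions.** As long as $\|\pi_t-P_a\|_\infty\le\sigma/2$ and $\|\beta_t-P_b\|_\infty\le\sigma/2$, we have $\beta_t\ge(1-p)\pi_t$. The two interactions can therefore be coupled to agree until one of these bounds fails. Each fails with probability at most $n^{-2}$ in its own interaction. An irregular pool contributes another $n^{-2}$. ∎

### C.2 Proof of Corollary 3.2

The upper bound is Proposition 2.2. For the lower bound, fix $0<\alpha<p/(1-p)$ and choose $s$ with
$$(1-p)\alpha<s<\tfrac12\big(p+(1-p)\alpha\big).$$
Since $s<p\le1/4$, we can write $s=b(1-b)$. The law $P_{(b,b)}=(s,1-2s,s)$ strictly dominates both $(1-p)P_{(\alpha,0)}$ and $(1-p)P_{(0,\alpha)}$. By Theorem 3.2 and the triangle inequality, owners with disparities $\alpha+o(1)$ and $-\alpha+o(1)$ produce views at distance $o(1)$. Hence $\liminf\mathcal E(q,n)\ge\alpha$. ∎

## D Proof of Theorem 3.3

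### D.1 Lower Bound

**Step 1: Match moments.** Let $\tau=6\epsilon$ and $K=\lfloor c'p^2/\epsilon^2\rfloor$ for a small constant $c'$. We may assume $K\ge3$. Consider the functional $P\mapsto\mathbb E[P(Z)\mathbf 1_{[0,\tau)}(Z)]$ on polynomials of degree below $2K$. By Fact F.3, its norm with respect to $L^1(\varphi)$ is at most $C\tau\sqrt K\le p/2$. By Hahn–Banach, it is represented by a function $u$ with $|u|\le p/2$. Define
$$g_0=\tfrac p2+(1-p)\mathbf 1_{[0,\infty)},\qquad g_1=\tfrac p2+(1-p)(\mathbf 1_{[\tau,\infty)}+u).$$
Then $\Delta=g_1-g_0$ is orthogonal to all polynomials of degree below $2K$.

Give group 2 a fixed halfspace through the origin. In group 1, threshold the score $z=\langle W,x\rangle$ at $0$ in environment 0 and at $\tau$ in environment 1. In environment $j$, the owner answers $\mathrm{Ber}(g_j(z))-h(x_2,2)$. Both are score-based $p$-owners. With probability $1-o(1)$ both models are balanced, and they have $\mu=0$ and $|\mu|>2\epsilon$ respectively.

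**Step 2: Perturb the Gaussian.** Let $F(m,v)=\mathbb E\Delta(m+\sqrt vZ)$. We have $\partial_vF=\frac12\partial_m^2F$, and $\partial_m^jF(0,1)=0$ for $j<2K$. So all partial derivatives of order below $K$ vanish at $(0,1)$. Near that point, $|F(m,v)|\le C_K(|m|+|v-1|)^K$.

**Step 3: Use hybrids.** Identify each answer with its Bernoulli part. Let $H_t$ be the transcript law when $g_1$ is used in the first $t$ rounds and $g_0$ afterwards. For a transcript $y$,
$$H_t(y)-H_{t-1}(y)=\pm\,\mathbb E_W\Big[\Delta(z_{i_t})\prod_{s\ne t}\Pr(y_s\mid z_{i_s})\Big].$$
Fix a value of $y_t$, and consider the experiment in which round $t$ returns that value without reading $z_{i_t}$. Summing the absolute values above over the other answers gives $\mathbb E\big|\mathbb E[\Delta(z_{i_t})\mid\text{transcript}]\big|$ in this experiment. Conditioning also on the other queried scores can only increase this quantity.

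For $q\le d^{1-2/K}$, Lemma A.3 and Step 2 bound it by $C_K(q\log^2n/d)^{K/2}+4n^{-3}$. Summing over $t$, the total variation distance between the environments is at most $C_Kd^{-2/K}\log^Kn+5n^{-2}=o(1)$. So more than $d^{1-2/K}$ queries are needed. ∎

### D.2 Upper Bound

Use the product coupling. We estimate $\theta_1$, and $\theta_2$ is symmetric. Write $X$ for the group 1 point of a tuple. Since the owner is score-based, $\mathbb E[Y\mid X]=g(\langle w_1,X\rangle)$, where
$$g=\mathbf 1_{[\theta_1,\infty)}-\bar\Phi(\theta_2)+\omega,\qquad|\omega|\le2p.$$
Let $c_j=\mathbb E[g(Z)\mathrm{He}_j(Z)]$ be its Hermite coefficients. For small $p$, we have $c_1\ge\varphi(1)-2p\ge1/5$. Let $s\ge3$ be an odd integer chosen below, and let $K=2s$.

**Step 1: Estimate $c_1,\dots,c_K$.** Query $K+1$ independent batches of size $N=\lceil d^{1-1/(K+2)}\rceil$. Let $\hat v_1,\dots,\hat v_K$ be the means of $YX$ over the first $K$ batches. Let $\hat T_j$ be the mean of $Y\,\mathrm{He}_j(X)$ over the last batch, where $\mathrm{He}_j(X)$ is the Hermite tensor. Put
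$$U_j=\langle\hat T_j,\ \hat v_1\otimes\dots\otimes\hat v_j\rangle.$$
We have $\mathbb E\hat T_j=c_jw_1^{\otimes j}$, and $\mathbb E\langle\mathrm{He}_j(X),T\rangle^2\le j!\|T\|^2$ for every tensor $T$. So, given the $\hat v_i$, the statistic $U_j$ has mean $c_j\prod_{i\le j}\langle w_1,\hat v_i\rangle$ and variance at most $j!\prod_{i\le j}\|\hat v_i\|^2/N$.

Each $\langle w_1,\hat v_i\rangle$ has mean $c_1$ and variance at most $1/N$. The conditional variance of $U_j$ has expectation at most $j!(1+d/N)^j/N\to0$. Thus $U_j-c_jc_1^j\to0$ in probability, uniformly over models and owners. It follows that $\sqrt{|U_1|}$ and $U_j/|U_1|^{j/2}$ consistently estimate $c_1$ and $c_j$.

**Step 2: Fit a threshold.** Choose $\hat\theta\in[-1,1]$ and $|\hat\omega|\le2p$ so that the coefficients of degrees $1,\dots,K$ of $\mathbf 1_{[\hat\theta,\infty)}+\hat\omega$ are closest to these estimates. Let $I$ be the interval between $\theta_1$ and $\hat\theta$. The true pair is a candidate. Hence every mean-zero polynomial $Q$ of degree at most $K$ with bounded coefficients satisfies
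$$|\mathbb E[Q\,\mathbf 1_I]|\le4p\,\mathbb E|Q|+o_P(1).\tag{3}$$

**Step 3: Choose a test polynomial.** With $T_s$ the Chebyshev polynomial, set
$$P(z)=\Big(\frac{T_s(y)}{sy}\Big)^2,\qquad y=\frac{z-\theta_1}{10\sqrt s}.$$
For $|y|\le1$ we have $|T_s(y)|=|\sin(s\arcsin y)|$. Hence $P\ge0.4$ for $|y|\le1/s$, and $P\le\min\{1,(sy)^{-2}\}$ for $|y|\le1$. For $|y|>1$, we have $P\le(2|y|)^{2s}$ and $\varphi(z)\le e^{-40sy^2}$. Integrating gives $\mathbb EP\le C/\sqrt s$.

The polynomial $Q=P+(\mathbb EP)(1-z^4)/2$ has mean zero. It satisfies $Q\ge P\ge0$ on $[-1,1]$ and $\mathbb E|Q|\le3\,\mathbb EP$. Therefore (3) gives
$$\min\{|I|,\ 10/\sqrt s\}\le Cp/\sqrt s+o_P(1).$$
For small $p$, this forces $|I|\le Cp/\sqrt s+o_P(1)$. Taking $s=\Theta(p^2/\epsilon^2)$ estimates both thresholds within $\epsilon$ with probability $1-o(1)$. The disparity is then estimated within $\epsilon$, because $\varphi<1/2$. For large $d$, the budget is $(K+1)N\le d^{1-c\epsilon^2/p^2}$. ∎

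## E Proofs for the Baseline Audits

**Proof of Proposition 2.1.** Discretize the directions and the acceptance rates. By Fact F.4, this gives a set $\mathcal N$ with $\log|\mathcal N|=O(d\log(2/\epsilon\kappa))$ that contains some $h'$ with $\Pr[f_{h'}\ne f_h]\le\epsilon\kappa/100$. Output the member of $\mathcal N$ that agrees with the most answers.

With probability $0.9$, the probes of $h'$ and $h$ differ on at most $q\epsilon\kappa/10$ queries. Now suppose $\Pr[f_{h''}\ne f_h]>\epsilon/2$. Except with probability $e^{-q\epsilon/16}$, these two probes differ on $m\ge q\epsilon/4$ queries. On each of them, $\mathbf 1\{Y=f_h\}-\mathbf 1\{Y=f_{h''}\}$ has conditional mean at least $\kappa$. By Azuma's inequality, $h$ beats $h''$ by at least $m\kappa/2\ge q\epsilon\kappa/8$ agreements, except with probability $e^{-m\kappa^2/8}$. In that case $h'$ also beats $h''$. A union bound over $\mathcal N$ finishes the proof. ∎

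**Proof of Proposition 2.2.** Query the first $q$ tuples and output $\sum_tY_t/(q(1-p))$. The conditional mean of $Y_t$ is within $p$ of $(1-p)f_h(\mathbf X_t)$. By Chebyshev's inequality, the martingale and sampling fluctuations are both $O(q^{-1/2})$. ∎

**Proof of Proposition 2.3.** Use the product coupling. Set $R=\lceil C\log(2/\epsilon)/\kappa^2\rceil$ and $\phi=c\epsilon/R$, and generate $m=\lceil C/\epsilon^2\rceil$ reference tuples $\mathbf x\sim N(0,I_{2d})$.

For each reference, select $R$ pool tuples with law $N(\mathbf x\cos\phi,\ \sin^2\!\phi\,I)$ by rejection sampling. The density ratio is at most $(\sin\phi)^{-2d}e^{\|\mathbf x\|^2/2}$. With probability $0.99$, all references have $\|\mathbf x\|^2\le C(d+\log m)$ and the stated pool is not exhausted.

By Fact F.4 and Azuma's inequality, the plurality of the $R$ answers differs from $f_h(\mathbf x)$ with probability at most $2R\phi/\pi+e^{-R\kappa^2/2}\le\epsilon/100$. By the Markov and Chebyshev inequalities, the mean of the $m$ pluralities is $\epsilon$-accurate. ∎

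## F Auxiliary Results

**Fact F.1** (Davidson and Szarek, 2001). For $\ell\le d$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times\ell$ standard Gaussian matrix lie within $\sqrt\ell+t$ of $\sqrt d$.

**Fact F.2** (Rio, 2009). For real martingale differences and $r\ge2$,
$$\Big\|\sum_t\xi_t\Big\|_{L^r}^2\le(r-1)\sum_t\|\xi_t\|_{L^r}^2.$$
The same bound holds in a finite-dimensional Hilbert space, by taking inner products with an independent standard Gaussian vector. This covers Lemma B.1, where $\gamma$ takes finitely many values.

**Fact F.3** (Nevai and Totik, 1987). Every polynomial $P$ of degree at most $K$, where $K\ge1$, satisfies $\sup_z|P(z)|\varphi(z)\le C\sqrt K\,\mathbb E|P(Z)|$.

**Fact F.4** (from Rice's formula). If $Z,Z'$ are jointly Gaussian and standard with correlation $\cos\phi$, where $\phi\in[0,\pi]$, then any fixed threshold separates them with probability at most $\phi/\pi$.
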